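# A short convergence proof for a semi-global inertial observer of the quadrotor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence of the observer of Martin and Sarras, which estimates the tilt and in-plane velocity of a quadrotor from inertial measurements. The setting is theirs: no Coriolis terms, perfect sensors, a known bounded drag coefficient, and a tilt that stays below a fixed angle smaller than $90^\circ$. The proof rests on the bounded slope of a spherical cap and on a $2\times2$ determinant. It works under a gain condition weaker than the original one. It yields exponential convergence from every initial estimate, at a rate that is uniform over bounded sets of initial errors.

## I. Introduction

A quadrotor controller needs the tilt and the velocity of the vehicle, and at times only accelerometers and rate gyros are available to estimate them. This is feasible because of rotor drag: as explained in [1], the two in-plane accelerometer channels are proportional to the in-plane velocity. Extended Kalman Filters exploiting this effect are studied in [2] and [3].

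In [4], Martin and Sarras propose a nonlinear observer with constant gains. It estimates the direction of gravity in $\mathbb R^3$, and feeds the unit-norm constraint back as a correction term. Their main result [4, Proposition 1] states that, on the design model and for suitable gains, the observer converges from any initial estimate, provided the tilt stays below a fixed angle smaller than $90^\circ$. We are not aware of another proof of this result. The related observers of [5], [6], [7] use all three components of the body velocity, so their analysis does not cover the present case.

In this paper we prove the result of [4] more simply, for the same observer and for a larger set of gains. Most of the original proof is spent on the constraint term, for which a quartic bound is derived and then rearranged to cancel against a state-dependent denominator. This computation can be avoided altogether. The saturated square root in the constraint term is the height of a spherical cap with a flat brim, so it is globally Lipschitz and the denominator has nothing to cancel. A second simplification comes from weighting the velocity errors by the drag bound. The remaining terms then form two quadratic forms in two variables, of the same shape, whose determinants give the gain condition.

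Section II recalls the model. Section III states and proves the convergence result, and details what is borrowed from earlier work. Section IV draws two consequences for tuning.

## II. Models

Let $(u,v)$ be the in-plane velocity, $\omega=(p,q,r)$ the angular velocity, and $\eta$ the unit vector along gravity, all in body axes. Let $g>0$ be the gravity constant and $c(t)$ the rotor drag coefficient. Dropping the Coriolis terms from the model of [1] gives the design model of [4],

$$
\dot u=g\eta_1-cu,\qquad \dot v=g\eta_2-cv,\qquad \dot\eta=\eta\times\omega,\qquad |\eta|=1. \tag{1}
$$

The rate gyros measure $\omega$ and the accelerometers measure $(a_x,a_y)=(-cu,-cv)$. As in [4]:

- the sensors are perfect and $c$ is known, so $u=-a_x/c$ and $v=-a_y/c$ are regarded as measured;
- $0\le c(t)\le c_u$ for a known constant $c_u$.

We take $c_u>0$. This loses nothing, since all the gain inequalities below are strict and survive a small increase of $c_u$. The signals $c$ and $\omega$ are taken piecewise continuous, and no bound on $\omega$ is needed. For $x\in\mathbb R^3$ we write $x':=(x_1,x_2)$, and $|\cdot|$ is the Euclidean norm.

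## III. Convergence of the semi-global observer

Fix $0<\varepsilon<1$ and gains $k_1,k_2,k_3,k_u,k_v>0$. In terms of the known signals

$$
e_1:=\frac1g\Bigl(\hat u+\frac{a_x}{c}\Bigr),\qquad
e_2:=\frac1g\Bigl(\hat v+\frac{a_y}{c}\Bigr),\qquad
x:=\hat\eta-(k_1e_1,\,k_2e_2,\,0),
$$

the observer of [4] is

$$
\begin{aligned}
\dot{\hat u}&=g\hat\eta_1-c\hat u-(k_u+k_1)\,ge_1\\
\dot{\hat v}&=g\hat\eta_2-c\hat v-(k_v+k_2)\,ge_2\\
\dot{\hat\eta}&=x\times\omega-\bigl(k_1k_ue_1,\ k_2k_ve_2,\ k_3E(x)\bigr),
\end{aligned}\tag{2}
$$

where

$$
E(x):=\frac{x_3-h(|x'|)}{B},\qquad
B:=|x'|^2+1-\varepsilon^2,\qquad
h(s):=\sqrt{\max(1-s^2,\varepsilon^2)}.
$$

These are exactly equations (14)–(19) of [4]. Indeed, $h(s)$ is the quantity written there as $\sqrt{1-\operatorname{sat}(s^2)}$, and

$$
x\times\omega=\hat\eta\times\omega+(-rk_2e_2,\ rk_1e_1,\ pk_2e_2-qk_1e_1).
$$

We denote the estimation error by $X:=(\hat u-u,\ \hat v-v,\ \hat\eta-\eta)\in\mathbb R^5$.

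**Proposition 1.** *Assume the gains satisfy*

$$
\frac{k_3}{2\varepsilon^2k_1}+\frac{c_u}{k_u}<1,\qquad
\frac{k_3}{2\varepsilon^2k_2}+\frac{c_u}{k_v}<1. \tag{3}
$$

*Consider a trajectory of (1) with $\eta_3(t)\ge\varepsilon$ for all $t\ge0$. Then for every initial time $t_0\ge0$ and every initial estimate, the solution of (2) exists for all $t\ge t_0$, and $X(t)\to0$. More precisely, for every $R>0$,*

$$
|X(t_0)|\le R\quad\Longrightarrow\quad
|X(t)|\le M\,e^{-\lambda(t-t_0)}\,|X(t_0)|\quad\text{for all }t\ge t_0. \tag{4}
$$

*The constant $M$ depends only on the gains, $g$ and $c_u$. The rate $\lambda>0$ depends only on these, $\varepsilon$ and $R$.*

**Remark 1.** This contains [4, Proposition 1], where the gains are required to satisfy $k_3>0$ and

$$
k_1,k_2>1+\frac{k_3}{2\varepsilon^2},\qquad
k_u>\frac{k_1^2c_u^2}{2g^2}+\frac{g^2}{2},\qquad
k_v>\frac{k_2^2c_u^2}{2g^2}+\frac{g^2}{2}. \tag{5}
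$$

Indeed, (5) gives $k_u>k_1c_u$ by the inequality of arithmetic and geometric means. Hence

$$
\frac{k_3}{2\varepsilon^2k_1}+\frac{c_u}{k_u}<\Bigl(1-\frac1{k_1}\Bigr)+\frac1{k_1}=1,
$$

and likewise for $k_2,k_v$. Since $M$ and $\lambda$ depend neither on $t_0$ nor on the trajectory, (4) also gives the uniform asymptotic stability claimed in [4].

*Proof.* Set $z:=x-\eta$ and $(l_1,l_2):=(k_u,k_v)$. Then $X=(ge_1,\ ge_2,\ z_1+k_1e_1,\ z_2+k_2e_2,\ z_3)$. Subtracting (1) from (2) gives, for $i=1,2$,

$$
\begin{aligned}
\dot e_i&=z_i-(c+l_i)e_i\\
\dot z_i&=(z\times\omega)_i-k_il_ie_i-k_i\dot e_i=(z\times\omega)_i-k_i(z_i-ce_i)\\
\dot z_3&=(z\times\omega)_3-k_3E(x).
\end{aligned}
$$

The continuous function $h$ has slope $-s/h(s)$ for $0\le s<\sqrt{1-\varepsilon^2}$, and is constant beyond. As $h\ge\varepsilon$, it is Lipschitz with constant $\sqrt{1-\varepsilon^2}/\varepsilon$. Moreover $\eta_3=h(|\eta'|)$, because $|\eta|=1$ and $\eta_3\ge\varepsilon$. Therefore $\delta:=h(|x'|)-\eta_3$ satisfies $\delta^2\le(1-\varepsilon^2)|z'|^2/\varepsilon^2$. Since $B\ge1-\varepsilon^2$,

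$$
z_3E(x)=\frac{z_3(z_3-\delta)}{B}\ \ge\ \frac{z_3^2-\delta^2}{2B}\ \ge\ \frac{z_3^2}{2B}-\frac{|z'|^2}{2\varepsilon^2}. \tag{6}
$$

Let $V:=|z|^2+c_u(k_1e_1^2+k_2e_2^2)$. Using first $z\cdot(z\times\omega)=0$, then (6) and $0\le c\le c_u$,

$$
\begin{aligned}
\tfrac12\dot V&=-\sum_{i=1}^2k_i\Bigl[z_i^2-(c+c_u)z_ie_i+c_u(c+l_i)e_i^2\Bigr]-k_3z_3E(x)\\
&\le-\sum_{i=1}^2k_i\Bigl[\Bigl(1-\frac{k_3}{2\varepsilon^2k_i}\Bigr)z_i^2-2c_u|z_i||e_i|+c_ul_ie_i^2\Bigr]-\frac{k_3}{2B}z_3^2 .
\end{aligned}
$$

The last bracket is a quadratic form in $(|z_i|,|e_i|)$ with constant coefficients. It is positive definite, since $c_ul_i>0$ and its determinant

$$
c_ul_i\Bigl(1-\frac{k_3}{2\varepsilon^2k_i}-\frac{c_u}{l_i}\Bigr)
$$

is positive by (3). Hence, for some $\mu>0$ depending only on the gains, $c_u$ and $\varepsilon$,

$$
\tfrac12\dot V\le-\min\Bigl(\mu,\frac{k_3}{2B}\Bigr)V. \tag{7}
$$

Finally, $\sqrt V$ is a norm of $X$, so $\alpha|X|\le\sqrt V\le\beta|X|$ with $\alpha,\beta>0$ depending only on $k_1,k_2,g,c_u$. By (7), $V$ does not increase, so the solution of the locally Lipschitz system (2) exists for all $t\ge t_0$. If $|X(t_0)|\le R$, it also follows that $|x|\le1+\beta R$, hence $B\le\bar B:=(1+\beta R)^2+1$. Integrating (7) gives (4), with $M=\beta/\alpha$ and $\lambda=\min\bigl(\mu,\,k_3/(2\bar B)\bigr)$. $\blacksquare$

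**Remark 2.** Up to scaling, the error variables are those of [4], where they come from the invariant-manifold method [8]. The cancellation of the rotation terms in $|z|^2$ and the first inequality in (6) are also taken from [4]. Relying on a globally Lipschitz extension of a nonlinearity is standard for high-gain observers, see e.g. [9]. Weighted sums of squares are the classical tool for interconnected systems [10, Section 9.5], and one is used in [6] for a related error system in cascade form.

**Remark 3.** Three parts of the original proof have disappeared.

- In [4], the square root is treated as a function of the *squared* radius. This gives $|\delta|\le\bigl||x'|^2-|\eta'|^2\bigr|/(2\varepsilon)$, hence a bound on $\delta^2$ that is quartic in $z$. A chain of inequalities is then needed to extract a factor $B$ and reach (6). Using the radius itself gives a linear bound on $\delta$ at once.
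- The four cross terms between velocity and attitude errors are bounded in [4] by separate Young inequalities, which leads to (5). Here one determinant replaces them.
- The proof in [4] ends with a second Lyapunov function, quartic in the error, under the mild extra assumption $3(1-\varepsilon^2)\ge1$. Here the quadratic function suffices, for all $0<\varepsilon<1$.

## IV. Gain tuning

Condition (3) does not involve $g$, and compares $k_u,k_v$ only with the drag bound. For illustration, take the values $(k_1,k_2,k_3)=(7,7,0.1)$ used in [4], together with $\varepsilon=0.1$, $c_u=0.5$ and $g=9.81$. Then (5) forces $k_u,k_v>48$, whereas (3) guarantees convergence as soon as $k_u,k_v>1.75$.

The proof also shows that the state-dependent denominator of $E$ can be dropped, which improves the guarantee.

**Proposition 2.** *Replace $B$ in the definition of $E$ by the constant $1-\varepsilon^2$. Under the assumptions of Proposition 1, its conclusions hold for the modified observer, with a rate $\lambda$ independent of $R$.*

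*Proof.* The derivation of (7) uses $B$ only through $B\ge1-\varepsilon^2$, so (7) still holds. Its coefficient is now constant. Global existence follows as before, and integration gives (4) with $\lambda=\min\bigl(\mu,\ k_3/(2-2\varepsilon^2)\bigr)$. $\blacksquare$

## V. Conclusion

We have derived the convergence of the observer of Martin and Sarras from a slope bound and a $2\times2$ determinant. On the design model, along trajectories with $\eta_3\ge\varepsilon$ and under the relaxed gain condition (3), the error decays exponentially from any initial estimate. With a constant denominator in the constraint term, the guaranteed rate no longer depends on the initial error.
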